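\documentclass{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Keys}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\vc}{\operatorname{vc}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[One hidden bit and dynamic allocation]{One hidden bit makes dynamic allocation with branching projects hard to approximate}
\author{Claude}
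\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gittins index solves the discounted dynamic allocation problem when the projects are independent given an observed shared history, even if the projects are allowed to branch. We show that if a single bit of the shared history is hidden, then it is NP-hard to approximate the value of the branching problem to within an absolute constant. If the hidden variable takes $k$ values, for any fixed $k\ge2$, then the best approximation ratio attainable in polynomial time lies between $k^{c}$ and $k$, for an absolute constant $c>0$, unless $\mathrm P=\mathrm{NP}$. We also prove, with no complexity assumption, that no bounded number of recomputations of an index gives a nearly optimal strategy. The proofs make the investigator carry the messages of an authentication protocol between two independent projects.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

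In the dynamic allocation problem, an investigator divides time among several projects, working on one at a time and collecting discounted rewards. The projects often have an unknown feature in common. Several lines of research may rest on one scientific hypothesis, or several oil prospects on one geological formation. Given that feature the projects are independent, but the investigator can learn about it only by working on them. We ask how much of the classical theory survives when the common feature is a single bit.

To fix ideas, represent each project by a finite tree. At each time $t\in\N_0$ the investigator engages one available node $X(t)$ and receives a reward $h(X(t))\in[0,1]$, and a random set of children of that node becomes available. An ordinary project releases one child at a time, while a `branching' project may release several. The random sets are independent conditionally on a variable $\Theta$ that takes $k$ values and is not observed. Given a discount factor $\beta\in(0,1)$, the problem is to compute
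\[
\Phi:=\sup\,(1-\beta)\,\E\left[\sum_{t=0}^\infty\beta^t h(X(t))\right]\in[0,1],
\]
the supremum being taken over non-anticipating strategies, and to find a strategy that attains it.

For independent projects the solution is due to Gittins \cite{Gittins}: attach an index to every node, and always engage a node of greatest index. Whittle \cite{Whittle} found a product formula for the value. The theory was extended to non-Markovian projects in \cite{VWB,Mandelbaum}, and to branching projects in \cite{VWB,Weiss,BNM}. El Karoui and Karatzas \cite{EK} replaced independence by the conditional independence property (F4) of \cite{CW}. The starting point of the present paper is the work of Wang \cite{Wang}, who proves in discrete time that the optimality of index strategies and Whittle's formula both hold under (F4). That condition lets the projects depend on a shared history, provided the investigator observes it.

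When part of the shared history is hidden, exact index theorems are not expected, but indices are still widely used as heuristics; see the survey \cite{ST}. Hardness results are known for several other departures from the classical model. These include restless projects \cite{PT}, Pandora's box problems with precedence constraints that do not form a forest \cite{BFLL}, and Pandora's box problems with arbitrary correlations \cite{CGTTZ}. In the positive direction, \cite{CGMT} gives a constant-factor approximation for Pandora's box under a mixture of a fixed number of suitably separated product distributions. We know of no earlier result that excludes an approximation scheme when $k$ is fixed. Indeed, there is reason to hope for one. When $k=2$, everything that one project reveals about the others is contained in a single posterior probability, and a nearly optimal investigator should need only a few digits of it.

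We show that for branching projects this hope is false. Our contributions are as follows.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that it is NP-hard to compute $\Phi$ to within $c$, even when $\Theta$ is a fair bit (Theorem \ref{thm:main}). If the bit is observed, the same problem is solved exactly in polynomial time.
\item For every $R$ there is a problem with one hidden bit in which every strategy that recomputes its indices at most $R$ times loses at least $c$ (Theorem \ref{thm:reindex}). The indices and the times of recomputation are arbitrary, and no complexity assumption is made.
\item For every fixed $k\ge2$ it is NP-hard to approximate $\Phi$ within a factor $k^{c'}$, where $c'>0$ is absolute (Theorem \ref{thm:many}). Guessing $\Theta$ and following the Gittins index achieves the factor $k$ (Proposition \ref{prop:guess}), so this is best possible up to the exponent.
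\end{enumerate}

The obstacle to a hardness proof is that one hidden bit lets two projects compare only a bounded amount of data with a noticeable effect on the value. A reduction from a graph problem needs to compare names of edges, which have unbounded length. We shorten the names by repeated random hashing. Since the projects share no randomness with which to hash, the investigator must carry the random keys from one project to the other. Cheating must be unprofitable, although the investigator sees everything, chooses the order of all steps and may try many messages. The hashing scheme is adapted from the authentication protocols of Gemmell and Naor \cite{GN} and of Naor, Segev and Smith \cite{NSS}. The link between vertex covers and the search for two adjacent rare events is borrowed from stochastic Boolean function evaluation \cite{AHKU}.

Our constants are very small, and we have not tried to optimize them. The construction also relies on branching. We do not decide whether an approximation scheme exists for fixed $k$ when no project branches.

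Section \ref{s:dap} formulates the problem. Sections \ref{s:search} and \ref{s:relay} construct the part of the instance that does not depend on $\Theta$. The main theorem is stated and proved in Section \ref{s:main}. Section \ref{s:reindex} treats strategies that recompute their indices, and Section \ref{s:many} treats larger $k$. Two routine proofs are deferred to the Appendix.

\section{Dynamic allocation with branching projects}\label{s:dap}

\begin{definition}\label{def:problem}
A {\bf branching allocation problem} consists of a discount factor $\beta\in(0,1)$, a random variable $\Theta$ with at most $k$ values, and a finite rooted forest. Each node $x$ carries a reward $h(x)\in[0,1]$ and a random subset $\omega_x$ of its children, called its {\bf outcome}. The outcomes are independent conditionally on $\Theta$. Some leaves are declared {\bf permanent}, and there is always a permanent root with reward zero.

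At time $0$ the roots are available. At each time $t\in\N_0$ the investigator engages an available node $X(t)$ and observes its outcome. The members of the outcome are {\bf released}, which means that they become available. The node $X(t)$ ceases to be available unless it is permanent. A {\bf strategy} chooses $X(t)$ as a function of the earlier choices and outcomes. Its value is $(1-\beta)\,\E[\sum_t\beta^th(X(t))]$, and $\Phi$ is the supremum of these values.
\end{definition}

Randomization does not increase $\Phi$. As the input of an algorithm, a problem is written out in full. The forest is listed node by node, the conditional law of each outcome is listed atom by atom, and all numbers are rational.

\begin{example}\label{ex:F4}
Suppose that every non-permanent node releases exactly one child. Then each tree is a non-Markovian project in the sense of \cite{Wang}. Let $\F(\tilde s)$ be generated by the first $s_i$ outcomes of the $i$th project, for all $i$. The filtration $\{\F(\tilde s)\vee\sigma(\Theta)\}$ satisfies (F4), whereas the filtration $\{\F(\tilde s)\}$ available to the investigator in general does not.
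\end{example}

\begin{definition}
A {\bf priority rule} is a total order on the nodes. To {\bf follow} it is to engage, at each time, the highest available node.
\end{definition}

The following is the Gittins index theorem for branching projects \cite{VWB,Weiss,BNM}.

\begin{theorem}\label{thm:gittins}
If $k=1$, then it is optimal to follow a priority rule. Such a rule and the value $\Phi$ can be computed in polynomial time.
\end{theorem}

Conditioning on $\Theta$ gives the same conclusion whenever $\Theta$ is observed. It also gives a simple guarantee when $\Theta$ is hidden, whose proof is in the Appendix.

\begin{proposition}\label{prop:guess}
One can compute in polynomial time a number in $[\Phi/k,\Phi]$ and a priority rule whose value is at least that number.
\end{proposition}

We use the following shorthand throughout. A {\bf task of length $\ell$} is a path of $\ell$ nodes with reward zero, in which each node except the last surely releases the next. The task is {\bf completed} when its last node is engaged, and its outcome is the outcome of that node. Work on a task may be interrupted, but it reveals nothing before completion.

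\section{The search problem}\label{s:search}

Let $\vc(G)$ denote the least size of a vertex cover of a graph $G$. We reduce from the following result \cite{AK,CC}.

\begin{theorem}\label{thm:vc}
There is a constant $\delta\in(0,1]$ such that it is NP-hard, given a $3$-regular graph $G$ on $n$ vertices, to compute a number within $\delta n$ of $\vc(G)$.
\end{theorem}

Fix a rational $\mu\in(0,\delta/100]$ once and for all. Let $g\in(0,1]$ be a rational constant, to be specified in Sections \ref{s:main} and \ref{s:many}. Let $G$ be a $3$-regular graph with $n$ vertices and $m=3n/2$ edges. We always assume that $n$ exceeds a suitable constant. Set
\begin{equation}\label{eq:params}
p:=\frac1{\lceil\sqrt{n/\mu}\,\rceil},\qquad U:=p^{-2},\qquad \beta:=1-\frac gU,\qquad
\Gamma:=1+\frac{g\,(m-\vc(G))}{U}.
\end{equation}
Then $n/\mu\le U\le2n/\mu$. An error of $20g\mu^2$ in $\Gamma$ corresponds to an error of $20\mu^2U\le40\mu n\le\delta n$ in $\vc(G)$. Therefore
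\begin{equation}\label{eq:hard}
\text{it is NP-hard to compute $\Gamma$ to within $20g\mu^2$.}
\end{equation}

Each vertex of $G$ is the root of a project. This root has reward zero and is {\bf active} with probability $p$. An active root releases all of its children, and an inactive root releases none. These outcomes are independent of each other, of $\Theta$ and of all other outcomes. An edge is {\bf live} if both of its endpoints are active. The next lemma bounds what can be gained if finding a live edge multiplies the payoff by $1+g$.

\begin{lemma}\label{lem:search}
Fix a strategy and a possibly infinite stopping time $\tau$. Let $S$ be the set of vertices engaged before time $\tau$, and let $\mathcal E$ be the event that some live edge has an endpoint in $S$. Then
\[
\E\left[\beta^{|S|}(1+g\1_{\mathcal E})\right]\le\Gamma+g\mu^2.
\]
\end{lemma}
\begin{proof}
Let $e(S)$ be the number of edges with an endpoint in $S$. The decision to engage an endpoint of a given edge for the first time is taken before the outcome of either endpoint is seen. Hence the event that the edge meets $S$ is independent of the event that it is live, and $\P(\mathcal E)\le\E[e(S)]/U$. Since $|S|\le n\le\mu U$, we also have $\beta^{|S|}\le1-g|S|/U+g\mu^2$. It follows that
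\[
\E\left[\beta^{|S|}(1+g\1_{\mathcal E})\right]\le1+\frac gU\,\E\big[e(S)-|S|\big]+g\mu^2.
\]
Adding to $S$ one endpoint of each edge that it misses produces a vertex cover. Thus $e(S)-|S|\le m-\vc(G)$, which completes the proof.
\end{proof}

\section{Relaying keys between projects}\label{s:relay}

We now construct the descendants of the vertex roots. They allow the investigator to turn a live edge into two equal labels from a set whose size does not depend on $n$. Without a live edge, equal labels will be very hard to obtain.

For $j\ge0$ let $a_j:=2^ja_0$ and $N_j:=3\cdot2^j/\mu$, where the integer $a_0\ge1$ is chosen so large that
\begin{equation}\label{eq:a0}
\sum_{j=1}^\infty4N_jN_{j+1}2^{-a_j}\le\mu^2.
\end{equation}
Notice that $a_0$ depends only on $\mu$, and in particular not on $g$. Let $\K_j$ be the field with $2^{a_j}$ elements, and identify $\K_j$ with $\K_{j-1}^2$ as a set. Let $L$ be the least integer with $2^{4a_L}\ge m$. Then $L\ge2$ and $2^{4a_L}\le m^2$, and $L=\log_2\log_2n+O(1)$. Name the edges of $G$ by distinct elements of $\K_L^4$.

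The {\bf words} of level $j$, for $0\le j\le L$, form the set $\W_j:=\K_j^5$. The {\bf keys} of level $j$, for $1\le j\le L$, form the set $\Keys_j:=\K_{j-1}\times\K_j$. Define $f_j:\W_j\times\Keys_j\to\W_{j-1}$ by
\begin{equation}\label{eq:hash}
f_j\big((c_0,\dots,c_4),(z,y)\big):=\big(z,\ y,\ c_0+c_1y+\dots+c_4y^4\big)
\in\K_{j-1}\times\K_j\times\K_j.
\end{equation}
At the top level, let $\W_{L+1}$ be the set of edges, let $\Keys_{L+1}:=\K_L$, and let $f_{L+1}(e,z):=(z,e)\in\W_L$. At every level, the key $\xi$ can be read off from $f_j(w,\xi)$.

\begin{definition}\label{def:relay}
Let $1\le j\le L+1$. A {\bf relay of level $j$} with word $w\in\W_j$ is a task of length $\lceil\mu U2^{-j}\rceil$. On completion it draws a key $\xi\in\Keys_j$ uniformly, independently of everything else. Its {\bf output} is $o:=f_j(w,\xi)$, and it releases the following:
\begin{enumerate}
\item if $j\ge3$, one relay of level $j-2$ with word $f_{j-1}(o,\zeta)$, for each $\zeta\in\Keys_{j-1}$;
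\item if $j=2$, one {\bf $A$-token} with label $f_1(o,\zeta)\in\W_0$, for each $\zeta\in\Keys_1$;
\item if $j=1$, one {\bf $B$-token} with label $o\in\W_0$.
\end{enumerate}
Orient the edges of $G$ arbitrarily. For each edge $e$, the tail of $e$ has among its children a relay of level $L+1$ with word $e$. The head of $e$ has among its children one relay of level $L$ with word $f_{L+1}(e,\zeta)$, for each $\zeta\in\Keys_{L+1}$. The element $\zeta\in\Keys_{j+1}$ with which a relay of level $j\le L$ is released is its {\bf message}.
\end{definition}

Different keys lead to different children, so the investigator observes each key when it is drawn. The vertex roots and the relays form the {\bf core}. Tokens are subtrees that will be specified later, and the results of this section hold whatever they are.

A relay or token is determined by its level or kind, its edge, and at most one element of each $\Keys_j$. Since $\prod_j|\Keys_j|\le2^{4a_L}\le m^2$, the core has polynomial size and can be constructed in polynomial time.

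\begin{lemma}\label{lem:honest}
Once both endpoints of a live edge have been engaged, the investigator can release an $A$-token and a $B$-token with equal labels in at most $2\mu U$ steps.
\end{lemma}
\begin{proof}
Complete the relay of level $L+1$ that belongs to the edge. Its output is the word of one of the relays of level $L$ at the head, and we complete that relay next. In general, suppose we have completed relays of levels $j+1$ and $j$, and that the output $o$ of the former is the word of the latter. If the latter drew the key $\xi$, then its output is $f_j(o,\xi)$. For $j\ge2$ this is the word of a relay released by the former, which we complete next. For $j=1$ it is the label of a released $A$-token and of the released $B$-token. The total time is at most $\mu U+L+1\le2\mu U$.
\end{proof}

Now fix an arbitrary strategy. Call a relay {\bf early} if it is completed within the first $3U$ steps that the strategy spends on relays. Call a token early if an early relay releases it. There are at most $N_j$ early relays of level $j$.

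For $1\le j\le L$, consider a completed relay of level $j$, with word $w$ and key $\xi$, and a completed relay of level $j+1$, with output $o$. We say that they {\bf collide} if
\[
w\ne o\qquad\text{and}\qquad f_j(w,\xi)=f_j(o,\xi).
\]

\begin{lemma}\label{lem:collide}
The probability that two early relays collide is at most $\mu^2$.
\end{lemma}
\begin{proof}
Number the early relays of each level in order of completion. Fix $j,i,i'$, and consider the $i$th early relay of level $j$ and the $i'$th early relay of level $j+1$. Condition on the history up to the moment when the later of the two is about to draw its key.

{\it Case 1}: the later relay has level $j$. Then $w$ and $o$ are known. A collision requires $w\ne o$, and requires the uniform element $y\in\K_j$ in \eqref{eq:hash} to be a root of a non-zero polynomial of degree at most $4$. This has probability at most $4\cdot2^{-a_j}$.

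{\it Case 2}: the later relay has level $j+1$. Then $w$ and $\xi$ are known. The first coordinate of $o$ is uniform on $\K_j$ and independent of its other coordinates. It is the constant term of the polynomial in $f_j(o,\xi)$, so the value of that polynomial is uniform. A collision has probability at most $2^{-a_j}$.

Summing over $j$, $i\le N_j$ and $i'\le N_{j+1}$, the claim follows from \eqref{eq:a0}.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that an early $A$-token and an early $B$-token have equal labels, and that no two early relays collide. Then the two tokens descend from the two endpoints of a live edge. Moreover, there are early relays $R_1,\dots,R_{L+1}$, with $R_j$ of level $j$, such that the message of $R_j$ is the key of $R_{j+1}$ for each $j\le L$.
\end{lemma}
\begin{proof}
Let $R_j$ be the relay of level $j$ that is an ancestor of the $B$-token if $j$ is odd, and of the $A$-token if $j$ is even. These relays are early. Write $w_j$, $\xi_j$ and $o_j$ for the word, key and output of $R_j$, and $w_0$ for the label of the $A$-token. By assumption, $w_0=o_1$.

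Suppose that $w_{j-1}=o_j$ for some $1\le j\le L$. By construction, $w_{j-1}=f_j(o_{j+1},\zeta)$ for some $\zeta$. Hence $f_j(o_{j+1},\zeta)=f_j(w_j,\xi_j)$, which forces $\zeta=\xi_j$. Since $R_j$ and $R_{j+1}$ do not collide, $w_j=o_{j+1}$. By induction this holds for all $j\le L$, and reading off the keys gives the second claim.

Finally, $w_L=o_{L+1}$ shows that $R_L$ and $R_{L+1}$ belong to the same edge. The head of this edge released $R_L$ and its tail released $R_{L+1}$, so it is live.
\end{proof}

The properties of the core that we need are collected in the next result.

\begin{proposition}\label{prop:core}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item Fix a strategy and a stopping time $\tau$. Let $S$ be the set of vertices engaged before $\tau$. Let $\M$ be the event that some early $B$-token released by time $\tau$ has the same label as some early $A$-token. Then
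\[
\E\left[\beta^{|S|}(1+g\1_{\M})\right]\le\Gamma+2g\mu^2.
\]
\item There is a procedure that engages only nodes of the core, stops at a time $C$, and has then released an $A$-token and a $B$-token with equal labels on an event $\mathcal H$, such that
\[
\E\left[\beta^{C}(1+g\1_{\mathcal H})\right]\ge\Gamma-10g\mu^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The $B$-token in the definition of $\M$ descends from a vertex of $S$. By Lemmas \ref{lem:collide} and \ref{lem:chain}, we have $\P(\M\setminus\mathcal E)\le\mu^2$, so (a) follows from Lemma \ref{lem:search}.

For (b), engage the vertices of a minimum vertex cover, and then the remaining neighbors of those found to be active. This reveals every live edge. If there is one, apply Lemma \ref{lem:honest}. The estimate for this procedure is in the Appendix.
\end{proof}

\section{Hardness with one hidden bit}\label{s:main}

We are ready for the main result.

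\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that it is NP-hard to compute, to within an additive error $c$, the value of a branching allocation problem in which $\Theta$ is a fair bit. This holds even when all rewards are $0$ or $1$ and $1/(1-\beta)$ is polynomially bounded in the size of the problem.
\end{theorem}

It remains to design tokens for which equal labels multiply the payoff by $1+g$. Let $M:=|\W_0|=2^{5a_0}$, identify the labels with $1,\dots,M$, and set
\[
x_s:=\frac{s}{10M},\qquad q_s:=\frac{0.9-x_s^2}{1-x_s}\in[0.9,1],\qquad
\gamma:=\frac1{200M^2},\qquad g:=\frac{\gamma}{0.95-\gamma}.
\]
These are absolute constants, and $g$ determines $\beta$ through \eqref{eq:params}. Let $\ell'$ and $\ell$ be the least integers such that
\[
b:=\beta^{\ell'}\le0.8\qquad\text{and}\qquad\lambda:=\beta^{\ell}\le g\mu^2/2.
\]
Both are $O(n)$, and we have $b>0.79$ and $\lambda\ge g\mu^2/4$. Put $u:=b(0.95-\gamma)$, so that
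\begin{equation}\label{eq:u}
0.7\le u\le b\qquad\text{and}\qquad u(1+g)=0.95\,b.
\end{equation}

Let $\Theta$ be uniform on $\{0,1\}$. A {\bf trial} with success probabilities $(\pi(0),\pi(1))$ is a task of length $\ell$ that releases a permanent node of reward $1$ with probability $\pi(\Theta)$, and otherwise releases nothing. There are no other rewards. We complete the core as follows.
\begin{enumerate}
\item There is one additional project, the {\bf default trial}, with success probabilities $(u,u)$.
\item An $A$-token with label $s$ is a trial with success probabilities $(2x_s,\,1-x_s^2)$.
\item A $B$-token with label $s$ is a task of length $\ell'$, called a {\bf survey}. If $\Theta=0$, then with probability $1-x_s$ the survey is {\bf conclusive} and releases a trial with success probabilities $(q_s,q_s)$. In all other cases it releases nothing.
\end{enumerate}
The resulting problem can be written down in polynomial time.

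Consider the following plan. Complete a survey with label $s$. If it is conclusive, complete the trial that it releases, and otherwise complete an $A$-token with label $s'$. The plan succeeds with probability
\begin{equation}\label{eq:kernel}
\underbrace{\tfrac12(0.9-x_s^2)}_{\text{conclusive}}
+\underbrace{\tfrac12\big(2x_sx_{s'}+1-x_{s'}^2\big)}_{\text{inconclusive}}
=0.95-\tfrac12(x_s-x_{s'})^2.
\end{equation}
This equals $0.95$ if $s'=s$, and is at most $0.95-\gamma$ otherwise.

Let $\omega$ denote the collection of outcomes in the core. Given a strategy, its {\bf quiet run} is the sequence of nodes that it engages when the core has outcomes $\omega$ and no survey or trial releases anything. This is a function of $\omega$. Proposition \ref{prop:core}(a) applies to it, since it is the run of a strategy in a problem with the same core. Let $\tau$ be the time at which the quiet run first completes a survey or a trial, and define $S$ and $\M$ from the quiet run and $\tau$.

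\begin{lemma}\label{lem:upper}
The value of any strategy is at most $\lambda u\,\E[\beta^{|S|}(1+g\1_{\M})]+\lambda^2$.
\end{lemma}
\begin{proof}
Let $\rho$ be the number of steps that the actual run has taken when it first completes a trial, and let $\pi$ give the success probabilities of that trial. If the trial fails, no reward is available before time $2\ell$. Hence the value is at most $\lambda\,\E[\Pi]+\lambda^2$, where
\[
\Pi:=\beta^{\rho-\ell}\pi(\Theta)
\]
and $\Pi=0$ if $\rho=\infty$. It suffices to show that
\begin{equation}\label{eq:goal}
\E[\Pi\mid\omega]\le u\,\beta^{|S|}(1+g\1_{\M}).
\end{equation}
Fix $\omega$. The actual run agrees with the quiet run until time $\tau$, and we may assume $\tau<\infty$. If a trial is completed at time $\tau$, then it is the default trial or an $A$-token. Its success probability, averaged over $\Theta$, is at most $\max(u,0.6)=u$, and \eqref{eq:goal} follows.

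Suppose instead that a survey with label $s$ is completed at time $\tau$. Then $\Pi$ contains the factor $b\beta^{|S|}$, and we bound the contributions to $\E[\Pi\mid\omega]$ in units of this factor.

The survey is conclusive with probability $\frac12(1-x_s)$, and then $\Theta=0$. After that, either the first trial to be completed has success probability at most $q_s$, or it is preceded by a second survey, which costs a further factor $b\le q_s$. So the conclusive case contributes at most $\frac12(0.9-x_s^2)$.

If the survey is inconclusive, the actual run continues to agree with the quiet run until the next survey or trial is completed. There are three possibilities.

{\it Case 1}: that task is a survey or the default trial, or there is no such task. The inconclusive case contributes at most $\frac12(1+x_s)b\le0.44$. The total is at most $0.89\le0.95-\gamma$.

{\it Case 2}: it is an $A$-token with label $s'\ne s$. By \eqref{eq:kernel}, the total is at most $0.95-\gamma$.

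{\it Case 3}: it is an $A$-token with label $s$. By \eqref{eq:kernel}, the total is at most $0.95$. If $\M$ does not occur, then one of the two tokens is not early, so more than $3U$ steps have been spent on relays. The inconclusive term in \eqref{eq:kernel}, which is at least $\frac12$, is then multiplied by at most $\beta^{3U}\le e^{-3g}\le1-2\gamma$. The total is again at most $0.95-\gamma$.

In every case, \eqref{eq:goal} follows from \eqref{eq:u} and the definition of $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the procedure of Proposition \ref{prop:core}(b). On $\mathcal H$, follow the plan of \eqref{eq:kernel} with $s'=s$, and otherwise complete the default trial. If the trial succeeds, engage its permanent node forever. By \eqref{eq:u}, this shows that
\begin{equation}\label{eq:lower}
\Phi\ge\lambda u\,\E\left[\beta^C(1+g\1_{\mathcal H})\right]\ge\lambda u\,(\Gamma-10g\mu^2).
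\end{equation}
On the other hand, $\lambda\le ug\mu^2$, so Lemma \ref{lem:upper} and Proposition \ref{prop:core}(a) give
\[
\Phi\le\lambda u\,(\Gamma+3g\mu^2).
\]
Set $c:=g^2\mu^4$, and observe that
\begin{equation}\label{eq:c}
c\le10g\mu^2\lambda u.
\end{equation}
A number within $c$ of $\Phi$, divided by $\lambda u$, is therefore within $20g\mu^2$ of $\Gamma$. The theorem follows from \eqref{eq:hard}.
\end{proof}

\begin{remark}\label{rmk:strategies}
Finding a good strategy is also hard. In our problems $1/(1-\beta)=O(n)$. The value of any strategy that makes its decisions in polynomial time can therefore be estimated to within $c/2$ by simulation, in randomized polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such strategy is always within $c/2$ of optimal. This applies, for example, to rules that compute new Gittins indices from the posterior after every step.
\end{remark}

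\section{Strategies that recompute their indices}\label{s:reindex}

A natural response to a hidden variable is to follow an index rule, and to replace it whenever the posterior has moved appreciably. The posterior is a bounded martingale, so it moves by $\varepsilon$ only $O(\varepsilon^{-2})$ times on average. One might thus expect that a bounded number of index rules, used in succession, is nearly optimal. We now show that this is false, however the rules and the times are chosen.

\begin{definition}
A strategy {\bf re-indexes at most $R$ times} if there are stopping times $0=t_0\le t_1\le\dots\le t_{R+1}=\infty$ with the following property. During each {\bf epoch} $[t_i,t_{i+1})$, the strategy follows a priority rule that is a function of the history up to time $t_i$.
\end{definition}

By Theorem \ref{thm:gittins}, one may take $R=0$ when $\Theta$ is observed.

\begin{theorem}\label{thm:reindex}
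Let $c$ be the constant of Theorem \ref{thm:main}. For every $R$ there is a branching allocation problem, with $\Theta$ a fair bit, in which every strategy that re-indexes at most $R$ times has value at most $\Phi-c$.
\end{theorem}
\begin{proof}
Take the problem of Section \ref{s:main}, for any $3$-regular graph so large that $L>R$. Fix a strategy that re-indexes at most $R$ times, and consider its quiet run. For $j\le L$, say that an early relay of level $j+1$ is {\bf anticipated} if its key is the message of an early relay of level $j$ that is completed in the same epoch or an earlier one.

We bound the probability that the $i$th early relay of level $j+1$ is anticipated. Let $\mathcal D$ be the part of the forest that consists of the vertex roots and the relays whose level has the parity of $j$. Condition on the history up to the moment when our relay is about to draw its key, and on all outcomes in $\mathcal D$. The key is still uniform on $\Keys_{j+1}$.

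The set $\mathcal D$ contains all ancestors of its nodes. Hence the order in which a priority rule engages the nodes of $\mathcal D$ depends only on the rule, the nodes available when it starts, and the outcomes in $\mathcal D$. List the relays of level $j$ that were completed before the current epoch. Then append those that the current rule would complete if it were run on $\mathcal D$ alone, in the order of completion. This list is determined by what we have conditioned on. Every early relay of level $j$ that is completed by the end of the current epoch is among its first $N_j$ entries. So our relay is anticipated with probability at most $N_j/|\Keys_{j+1}|\le N_j2^{-a_j}$.

By \eqref{eq:a0}, the probability that some early relay is anticipated is at most $\mu^2$. Suppose that $\M$ occurs, that no early relay is anticipated, and that no two early relays collide. Then the relays $R_{L+1},\dots,R_1$ of Lemma \ref{lem:chain} are completed in $L+1$ different epochs, which is impossible. Together with Lemma \ref{lem:collide}, this gives $\P(\M)\le2\mu^2$. By Lemma \ref{lem:upper}, the strategy has value at most $\lambda u(1+3g\mu^2)$.

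Since $m-\vc(G)\ge n/2$, we have $\Gamma\ge1+g\mu/4\ge1+25g\mu^2$. Thus \eqref{eq:lower} gives $\Phi\ge\lambda u(1+15g\mu^2)$, and the claim follows from \eqref{eq:c}.
\end{proof}

\section{Hidden variables with more values}\label{s:many}

We conclude by amplifying the gap. An algorithm approximates $\Phi$ {\bf within a factor $\alpha$} if it returns a number in $[\Phi/\alpha,\Phi]$.

\begin{theorem}\label{thm:many}
There is an absolute constant $c'>0$ such that, for every fixed $k\ge2$, it is NP-hard to approximate within a factor $k^{c'}$ the value of a branching allocation problem in which $\Theta$ takes at most $k$ values.
\end{theorem}

We now use the core with $g=1$, and with tokens that only carry information. Let $\sigma,z_1,\dots,z_M$ be independent hidden fair bits, where $M=|\W_0|$. An $A$-token with label $s$ is a single node that reveals $z_s$, by releasing one of two leaves with reward zero. In the same way, a $B$-token with label $s$ reveals $z_s\oplus\sigma$. In the {\bf guessing problem}, the investigator works on this forest, stops at a time $\tau$ and guesses $\sigma$. Let
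\[
V:=\sup\,\E\left[\beta^\tau\1\{\text{the guess is correct}\}\right]\in[\tfrac12,1].
\]

\begin{lemma}\label{lem:guess}
We have $|2V-\Gamma|\le11\mu^2$.
\end{lemma}
\begin{proof}
Until an $A$-token and a $B$-token with equal labels have both been engaged, the history has the same likelihood under either value of $\sigma$. A guess made before then is correct with conditional probability $\frac12$. If such a pair has been engaged by time $\tau$ but $\M$ does not occur, then $\tau\ge|S|+3U$, and so $2\beta^\tau\le\beta^{|S|}$. Twice the expected payoff is therefore at most $\E[\beta^{|S|}(1+\1_\M)]$, which is at most $\Gamma+2\mu^2$ by Proposition \ref{prop:core}(a).

Conversely, run the procedure of Proposition \ref{prop:core}(b), and on $\mathcal H$ spend two more steps to learn $\sigma$. This gives $2V\ge\beta^2(\Gamma-10\mu^2)\ge\Gamma-11\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
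Take $r$ independent copies of the forest just described, with secrets $\sigma_1,\dots,\sigma_r$. Let $\Theta$ consist of all their hidden bits, so that it takes $2^{(M+1)r}$ values. Let $\ell$ now be the least integer with $\lambda:=\beta^\ell\le2^{-r}$. For each vector in $\{0,1\}^r$, add as a new project a trial of length $\ell$ that succeeds if and only if the vector equals $(\sigma_1,\dots,\sigma_r)$. For fixed $r$, this problem has polynomial size. We claim that
\begin{equation}\label{eq:product}
\lambda V^r\le\Phi\le2\lambda V^r.
\end{equation}

For the lower bound, solve the $r$ guessing problems one after another, and complete the trial named by the guesses.

For the upper bound, let $V(\mathsf h)$ be the value of the guessing problem when it is continued from a history $\mathsf h$ of one copy. Then $V(\mathsf h)$ is at least the conditional probability that any given guess is correct. It is also at least $\beta\,\E[V(\mathsf h')\mid\mathsf h]$, where $\mathsf h'$ is the history after any one further step. Under any strategy, the likelihood of the history factorizes over the copies until the outcome of a trial is seen, so the copies remain conditionally independent. Let $T(t)$ be the number of steps spent on the copies by time $t$. It follows that
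\[
\beta^{T(t)}\prod_{i=1}^rV(\mathsf h_i(t))
\]
is a bounded supermartingale up to the moment when the last node of a trial is first chosen. At that moment it dominates $\beta^{T(t)}$ times the conditional probability that the trial succeeds. By optional sampling, the first trial contributes at most $\lambda V^r$ to the value. Later trials contribute at most $\lambda^2\le\lambda V^r$. This proves \eqref{eq:product}.

Let $r_0$ be such that $(1+\mu^2)^{r_0}\ge2$, and let $r\ge r_0$. Suppose that $\widehat\Phi$ approximates $\Phi$ within a factor $(1+\mu^2)^r$. By \eqref{eq:product}, the ratio of $(\widehat\Phi/\lambda)^{1/r}$ to $V$ lies between $(1+\mu^2)^{-1}$ and $1+\mu^2$. By Lemma \ref{lem:guess}, the number $2(\widehat\Phi/\lambda)^{1/r}$ is within $13\mu^2$ of $\Gamma$. Such an approximation is therefore NP-hard, by \eqref{eq:hard}.

If $k\ge2^{(M+1)r_0}$, take $r:=\lfloor(\log_2k)/(M+1)\rfloor$. Then $(1+\mu^2)^r\ge k^{c'}$ whenever $c'\le\log_2(1+\mu^2)/(2M+2)$. For the finitely many smaller $k\ge2$, decrease $c'$ so that $k^{c'}\le1+c$, and apply Theorem \ref{thm:main} together with $\Phi\le1$.
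\end{proof}

\begin{remark}
Branching enters through Definition \ref{def:relay}, where the investigator passes a message to a project by choosing one of several available children. A project that never branches, as in Example \ref{ex:F4}, cannot receive a message in this way. For such projects and fixed $k$, we leave open both the existence of an approximation scheme and the sufficiency of a bounded number of index rules.
\end{remark}

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:guess}]
Let $\Phi_\theta$ be the value of the problem in which $\Theta$ is known to equal $\theta$. Revealing $\Theta$ cannot lower the value, so $\Phi\le\sum_\theta\P(\Theta=\theta)\Phi_\theta$. Since rewards are non-negative, a priority rule that is optimal for $\theta$ has value at least $\P(\Theta=\theta)\Phi_\theta$ in the original problem. By Theorem \ref{thm:gittins}, we can compute the largest of these products and the corresponding rule in polynomial time. That product lies in $[\Phi/k,\Phi]$.
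\end{proof}

\begin{proof}[Proof of the estimate in Proposition \ref{prop:core}(b)]
Here $\mathcal H$ is the event that some edge is live, so $\P(\mathcal H)\le m/U\le\frac32\mu$. A $3$-regular graph has $3n$ pairs of adjacent edges. Bonferroni's inequality therefore gives
\[
\P(\mathcal H)\ge mp^2-\tfrac12m^2p^4-3np^3\ge\frac mU-\tfrac98\mu^2-3p\mu.
\]
The expected number of vertices engaged is at most $\vc(G)+3pn$. By Lemma \ref{lem:honest},
\[
\frac{\E[C]}U\le\frac{\vc(G)}U+3p\mu+2\mu\,\P(\mathcal H)\le\frac{\vc(G)}U+3p\mu+3\mu^2.
\]
We also have $C\le n+2\mu U\le3\mu U$, so $\E[C\1_{\mathcal H}]/U\le\frac92\mu^2$. Since $\beta^C\ge1-gC/U$ and $g\le1$,
\begin{align*}
\E\left[\beta^C(1+g\1_{\mathcal H})\right]
&\ge1+g\,\P(\mathcal H)-\frac gU\,\E[C]-\frac gU\,\E[C\1_{\mathcal H}]\\
&\ge\Gamma-g\,(9\mu^2+6p\mu).
\end{align*}
Finally, $6p\le\mu$ when $n$ is large.
\end{proof}

\end{document}
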